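# A portmanteau test for non-stationary functional time series with an arbitrary number of lags: Gaussian approximation, Gumbel limit and bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Dette and Wu (2025) test for white noise in a multivariate locally stationary functional time series with a maximum of localized portmanteau statistics. Their Gaussian approximation requires the number of lags to be $o((n\tau)^{1/22})$, where $n$ is the sample size and $\tau$ the bandwidth. We remove this restriction. The approximation holds at a polynomial rate for any diverging number of lags up to $n$, and their bootstrap remains valid in the whole range. We also show that the normalized statistic has a Gumbel limit, which settles a question left open in their paper. The main tool is a high-dimensional Gaussian approximation for Wick polynomials of non-stationary time series.

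## 1. Introduction

Portmanteau tests are a standard diagnostic for serial correlation in functional data. For stationary series they were developed by Gabrys and Kokoszka (2007) and Kokoszka, Rice and Shang (2017), among others. Chang et al. (2026) treat stationary functional series of high dimension with a prescribed number of lags. Xiao and Wu (2014) allow many lags in a stationary scalar series, and Bücher, Dette and Heinrichs (2023) consider centered locally stationary functional series.

The closest work is Bai, Dette and Wu (2025), henceforth BDW. Their statistic $Q_n$ adds up estimates of squared autocovariances at $s_n$ lags, computed in a window of about $2n\tau$ observations, and is maximized over time and the functional argument. Their main theorem approximates the null distribution of $Q_n$ by that of a Gaussian maximum if $s_n^2=o((n\tau)^\theta)$ for some $\theta<1/11$. With the bandwidths in their example, the theory covers $s_n=o(n^{1/55})$ lags. The theorem states no rate, and the existence of a limit distribution is left open.

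In this paper we prove three results for the same statistic and the same bootstrap.

1. The Gaussian approximation holds for all diverging $s_n\le n$, including $s_n$ far larger than the window. With the bandwidths just mentioned, its error is $O(n^{-3/20+\gamma})$ for every $\gamma>0$.
2. After centering and scaling, $Q_n$ converges to the Gumbel law. No condition is needed on the shape of the variance function near its maximum.
3. The bootstrap is valid for all these $s_n$, with a block length that need not depend on $s_n$.

Gaussian approximations for sums of dependent vectors, such as those of Chang, Chen and Wu (2024), need a dependence range much shorter than the sum. Here the range is of order $s_n$ and the length is of order $n\tau$. Martingale results (Belloni and Oliveira, 2018; Su and Sun, 2026) leave the concentration of the conditional covariance to be verified. The results for maxima of homogeneous sums and degenerate $U$-statistics by Koike (2023), Imai and Koike (2025) and Cai and Hu (2026) concern independent observations.

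We instead regard the statistic as a quartic form in a weakly dependent sequence. Every matrix obtained by flattening its coefficient array has operator norm $O((n\tau)^{-1/2})$, whatever the number of lags. Proposition A.4 shows that this suffices for a Gaussian approximation of the maximum. It is an analogue, for dependent and non-stationary variables, of the criteria of de Jong (1990) and Koike (2023).

## 2. The white noise test

### 2.1. The model

Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and let $|\cdot|_F$ and $|\cdot|_\infty$ be the Frobenius norm and the entrywise maximum norm. The letters $c,C$ denote positive constants that do not depend on $n$. We observe the $\mathbb R^p$-valued functions
$$X_i(u)=m(i/n,u)+\epsilon_i(u),\qquad \epsilon_i(u)=H(i/n,u,\mathcal F_i),\qquad i=1,\dots,n,$$
at $u=1/N,\dots,N/N$. Here $p$ is fixed, $H=(H_1,\dots,H_p)^\top$ is centered, and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ with i.i.d. $\eta_j$.

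Let $(\eta_j')$ be an independent copy of $(\eta_j)$, and let $\mathcal F_i^*$ be $\mathcal F_i$ with $\eta_0$ replaced by $\eta_0'$. As in BDW, we assume throughout that for some $\chi\in(0,1)$, uniformly in all arguments,
$$\begin{aligned}\|H_j(t,u,\mathcal F_i)-H_j(t,u,\mathcal F_i^*)\|_1&\le C\chi^i,\\ \|H_j(t,u,\mathcal F_0)-H_j(t',u,\mathcal F_0)\|_2&\le C|t-t'|.\end{aligned}\tag{2.1}$$
With $\Gamma_k(t,u)=\operatorname{Cov}(H(t,u,\mathcal F_0),H(t,u,\mathcal F_k))$, the null hypothesis is
$$H_0:\quad \Gamma_k(t,u)=0\quad\text{for all }k\ge1\text{ and all }t,u\in[0,1].$$
It allows the errors to be dependent.

### 2.2. The statistic and its bootstrap

The residuals are $\hat\epsilon_i=X_i-\sum_jA_{ij}X_j$, where the deterministic weights satisfy
$$|A_{ij}|\le C(nb)^{-1}\mathbf 1(|i-j|\le nb),\qquad 1/n\le b\le1.$$
Define
$$\beta_n=\max_{i,u}|\mathbb E\hat\epsilon_i(u)|_F,\qquad e_n=\beta_n^2+(nb)^{-1}.$$
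Thus $e_n$ is the usual order of the mean squared error of the trend estimate. If $\partial_t^2m$ is bounded, then $\beta_n=O(b^2+(nb)^{-1})$ for the local linear estimate. The same holds for the kernel estimate with the boundary weights used in the proofs of BDW.

We abbreviate
$$T=n\tau,\qquad s=s_n,\qquad \ell=\min(s,T),\qquad \nu=\sqrt{Ts\ell}.$$
Let $\mathcal A$ be the set of points $\alpha=(t,u)$ with $nt\in\{\lceil T\rceil,\dots,n-\lceil T\rceil\}$ and $Nu\in\{1,\dots,N\}$. For a kernel $K$, weights $w_i=K((i-nt)/T)$ and an integer $M=M_n\ge0$, put $\hat S_\alpha=\sum_i\hat S_{\alpha,i}$, where
$$\hat S_{\alpha,i}=\frac2\nu\sum_{h=M+1}^{s}\sum_{k=1}^{s}w_iw_{i-h}\,\langle\hat\epsilon_i(u),\hat\epsilon_{i-h}(u)\rangle\,\langle\hat\epsilon_{i-k}(u),\hat\epsilon_{i-h-k}(u)\rangle .$$
Terms with an index outside $\{1,\dots,n\}$ are omitted. Writing out the trace in the definition of BDW gives
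$$Q_n/\sqrt\ell=|\hat S|_\infty,\qquad \hat S=(\hat S_\alpha)_{\alpha\in\mathcal A}.$$
For $s\le T$ this is their normalization $Q_n/\sqrt{s_n}$. Let $S$ be the same vector computed from the true errors, and let $Z\sim N(0,\operatorname{Cov}S)$. For $s\le T$, this is their approximating Gaussian vector.

For a block length $L\le T/2$ and i.i.d. standard normal $R_j$ independent of the data, their difference-based bootstrap uses
$$\hat S^*_\alpha=\Big(\frac{T}{\lceil T\rceil-L}\Big)^{1/2}\sum_{j:\,|j-nt|\le\lceil T\rceil-L}\frac{R_j}{\sqrt{2L}}\Big(\sum_{i=j}^{j+L-1}\hat S_{\alpha,i}-\sum_{i=j-L}^{j-1}\hat S_{\alpha,i}\Big).$$
The test at level $\alpha_0\in(0,1)$ rejects if $Q_n/\sqrt\ell>\hat q$, where $\hat q$ is the conditional $(1-\alpha_0)$-quantile of $|\hat S^*|_\infty$ given the data.

## 3. Main results

**Assumption 3.1.**

1. $\sup_{j,t,u}\|H_j(t,u,\mathcal F_0)\|_q<\infty$ for every $q$.
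2. $\lambda_{\min}(\Gamma_0(t,u))\ge c$ for all $t,u$.
3. $K$ is Lipschitz continuous on $\mathbb R$, vanishes outside $(-1,1)$ and has integral one.
4. $\tau\to0$, $T\ge n^c$, $N\le n^C$, $s\to\infty$, $s\le n$ and $M=o(\ell)$.

In contrast to BDW, we need neither exponential moments nor differentiability in $u$. With the constant $\chi_1\in(0,1)$ from (A.2) below, which depends only on $\chi$, define
$$r_n=T^{-1/4}+\sqrt{\max(s,T)}\;e_n+\nu e_n^2+T\nu^{-1}\chi_1^{M}.$$

**Theorem 3.1.** *If Assumption 3.1 and $H_0$ hold, then for every $\gamma>0$*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\big(Q_n/\sqrt\ell\le x\big)-\mathbb P\big(|Z|_\infty\le x\big)\Big|\le C_\gamma n^\gamma r_n .$$

**Remark 3.1.** Let $\beta_n=O(b^2+(nb)^{-1})$ and $M\ge\log n/\log(1/\chi_1)$, so that the last term of $r_n$ is negligible. BDW likewise take $M$ to be at least a large multiple of $\log n$.

(a) Their condition $f_n\to0$ implies $T\ge n^c$, $s\sqrt T\,b^2\to0$ and $s\tau/b\to0$. Hence $e_n=O(1/(sT))$ and $r_n\asymp T^{-1/4}$. Theorem 3.1 therefore contains their theorem and supplies a rate.

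(b) For their choice $b\asymp n^{-1/4}$ and $\tau\asymp n^{-2/5}$, we have $r_n\asymp n^{-3/20}$ for all $s\le n$.

(c) Since $\nu\le n^{3/2}$, every bandwidth $n^{-1/4+c}\le b\le n^{-3/16-c}$ makes $r_n$ polynomially small for all $s$ and $\tau$ allowed by Assumption 3.1. This includes the standard choice $b\asymp n^{-1/5}$.

For the limit distribution we add a continuity condition. It is weaker than the differentiability assumed by BDW, and it holds automatically if $N$ is bounded.

**Assumption 3.2.** $\|H_j(t,u,\mathcal F_0)-H_j(t,u',\mathcal F_0)\|_1\le C|u-u'|^c$ for all $j,t$ and all grid points $u,u'$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 and $H_0$ hold, and let $r_n=O(n^{-c})$. Put $\lambda_\tau=\sqrt{2\log(1/\tau)}$ and $\sigma_n^2=\max_\alpha\operatorname{Var}S_\alpha$. Then $\sigma_n\asymp1$, and there are constants $x_n=(1+o(1))\sigma_n\lambda_\tau$ such that*
$$\mathbb P\Big(\frac{\lambda_\tau}{\sigma_n}\Big(\frac{Q_n}{\sqrt\ell}-x_n\Big)\le y\Big)\to\exp(-e^{-y}),\qquad y\in\mathbb R.$$
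*If $s=o(T)$, then*
$$\sigma_n^2=4\int K^4\cdot\max_{\alpha\in\mathcal A}\big[\{\operatorname{tr}\Gamma_0^2(\alpha)\}^2+\operatorname{tr}\Gamma_0^4(\alpha)\big]+o(1).\tag{3.1}$$

The bootstrap theorem of BDW requires, among other things, $s^4\ll L\ll T/s^4$. In the next two results the conditions on $L$ do not involve $s$.

**Theorem 3.3.** *Let Assumption 3.1 and $H_0$ hold. For every $\gamma>0$, with probability $1-O(1/n)$,*
$$\sup_x\big|\mathbb P(|\hat S^*|_\infty\le x\mid X_1,\dots,X_n)-\mathbb P(|Z|_\infty\le x)\big|\le C_\gamma\Big\{n^\gamma r_n+n^\gamma\Big(\frac LT\Big)^{1/4}+\frac{\log^3n}{\sqrt L}\Big\}.$$

**Theorem 3.4.** *Let Assumption 3.1 hold, with $r_n+L/T=O(n^{-c})$ and $L/\log^6n\to\infty$.*

*(i) Under $H_0$, $\mathbb P(Q_n/\sqrt\ell>\hat q)\to\alpha_0$.*

*(ii) If $s=o(T)$, $M\to\infty$ and $\max_{\alpha\in\mathcal A}\sum_{k=1}^s|\Gamma_k(\alpha)|_F^2\ge c$, then $\mathbb P(Q_n/\sqrt\ell>\hat q)\to1$.*

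**Remark 3.2.** We do not claim that the exponent $1/4$ in $r_n$ is optimal. The centering $x_n$ is identified only to first order, so critical values should be taken from the bootstrap.

# Appendix

Appendix A develops the Gaussian approximation for Wick forms. Appendices B–D prove the four theorems.

Throughout, $n$ is large, $\gamma>0$ is arbitrarily small and $D$ is arbitrarily large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. If polynomially many variables satisfy $\|Y_\alpha\|_q\le C_qy$ for every $q$, Markov's inequality gives $\max_\alpha|Y_\alpha|\le n^\gamma y$ w.o.p. For random vectors we write
$$\mathrm d(Y,Y')=\sup_x\big|\mathbb P(|Y|_\infty\le x)-\mathbb P(|Y'|_\infty\le x)\big|.$$

## A. Preliminaries

### A.1. Cumulants and Wick forms

Let $\zeta_j=(\eta_j,\eta_j')$. Consider a family of centered functions $\xi$ of $(\zeta_j)$, each with a *location* $i\in\mathbb Z$. We call the family *regular* if, for all $q,D$ and $m\ge0$,
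$$\|\xi\|_q\le C_q,\qquad\|\xi-\mathbb E(\xi\mid\zeta_{i-m},\dots,\zeta_{i+m})\|_q\le C_{q,D}(1+m)^{-D}.$$
The variables $H_j(t,u,\mathcal F_i)$, located at $i$, form a regular family. Indeed, (2.1) and martingale convergence bound the $L^1$-norm of the difference by $C\chi^m$. The inequality $\|Y\|_q\le\|Y\|_1^{1/(2q)}\|Y\|_{2q-1}^{1-1/(2q)}$ then bounds its $L^q$-norm by $C_q\chi^{m/(2q)}$.

If the locations of $r\ge2$ members of a regular family have diameter $\Delta$, then
$$|\operatorname{Cum}(\xi_1,\dots,\xi_r)|\le C_{r,D}(1+\Delta)^{-D}.\tag{A.1}$$
To see this for $\Delta\ge1$, note that the ordered locations have a gap of at least $\Delta/(r-1)$. Replace each variable by its conditional expectation with $m=\lfloor\Delta/(3r)\rfloor$. The new variables split into two independent groups, so their cumulant vanishes. Multilinearity and Hölder's inequality bound the replacement error. For the variables $H_j(t,u,\mathcal F_i)$ and $r\le4$, the same argument yields a constant $\chi_1\in(0,1)$ such that
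$$|\operatorname{Cum}(\xi_1,\dots,\xi_r)|\le C\chi_1^{2\Delta}.\tag{A.2}$$

We recall Wick products; see Giraitis and Surgailis (1986). Let $(\xi_\mu)_{\mu\in I}$ have the formal cumulant generating function $\mathcal K$. The Wick product ${:}\xi_U{:}$ is the coefficient of $\prod_{\mu\in U}z_\mu$ in $\exp(z\cdot\xi-\mathcal K(z))$. For $U\ne\emptyset$ it is centered, multilinear, and unchanged when constants are added to the $\xi_\mu$. Comparing coefficients gives
$$\prod_{\mu\in I}\xi_\mu=\sum_{U\subset I}{:}\xi_U{:}\;\mathbb E\prod_{\mu\in I\setminus U}\xi_\mu.\tag{A.3}$$
If $I$ is the disjoint union of *rows* $I_1,\dots,I_q$, it also gives the diagram formula
$$\prod_{v=1}^q{:}\xi_{I_v}{:}=\sum_{U\subset I}{:}\xi_U{:}\sum_\pi\prod_{B\in\pi}\operatorname{Cum}(\xi_B).\tag{A.4}$$
Here $\pi$ runs over the partitions of $I\setminus U$ in which every block meets at least two rows.

A *kernel* is a finitely supported function $a$ on $\mathbb Z^r$, $r\ge1$, and $|a|_2$ is its $\ell^2$-norm. For $\emptyset\ne U\subsetneq\{1,\dots,r\}$, the matrix $(|a(i_U,i_{U^c})|)$ with rows $i_U$ and columns $i_{U^c}$ is a *flattening* of $a$. Let $\rho(a)$ be the maximum of $\sup|a|$ and the operator norms of all flattenings. In particular,
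$$\sum_{\mathbf i:\,i_\mu=x}a(\mathbf i)^2\le\rho(a)^2\quad\text{for all }\mu,x.\tag{A.5}$$

A *Wick form dominated by* $a\ge0$ is a finite or countable linear combination of Wick products of $r$ members of a regular family, in which the absolute coefficients of the products with location vector $\mathbf i$ sum to at most $a(\mathbf i)$.

For each block $B$ in (A.4), let $x_B$ be the location of its first element. We call the differences between the other locations in $B$ and $x_B$ the *offsets*. The next lemma combines the diagram formula with a generalized Hölder inequality as in Finner (1992).

**Lemma A.1.** *Let $W_1,\dots,W_q$ be Wick forms dominated by $a_1,\dots,a_q$. In the expansion of $\mathbb E\prod_vW_v$, a given partition with given offsets contributes at most $\prod_B\kappa_B\prod_v|a_v|_2$ in absolute value, where $\kappa_B$ bounds the cumulants that occur in block $B$. Consequently $\|W_1\|_q\le C_q|a_1|_2$.*

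*Proof.* Only $U=\emptyset$ in (A.4) contributes to the expectation. For fixed offsets, $a_v$ becomes a function $f_v$ of those $x_B$ whose block meets row $v$. These variables determine the locations in row $v$ injectively, so $|f_v|_2\le|a_v|_2$.

Each $x_B$ occurs in at least two of the $f_v$. For two or more nonnegative sequences, $\sum_x\prod_vg_v(x)\le\prod_v|g_v|_2$. Summing out one variable at a time therefore gives $\sum_x\prod_vf_v\le\prod_v|a_v|_2$. For the last claim, take $q$ even and sum over the offsets using (A.1). ∎

**Lemma A.2.** *Let $P$ be a linear combination of products ${:}\xi_1\cdots\xi_r{:}\,{:}\xi'_1\cdots\xi'_{r'}{:}$ from a regular family. Suppose that, for fixed $\mu,\mu'$, the absolute coefficients at the locations $(\mathbf i,\mathbf j)$ sum to at most $a(\mathbf i)a'(\mathbf j)\varphi(i_\mu-j_{\mu'})$, where $a,a',\varphi\ge0$. If $|a|_2,|a'|_2\le C$ and $\rho(a),\rho(a')\le\rho$, then*
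$$\|P-\mathbb EP\|_q\le C_q|\varphi|_2\,\rho.$$

*Proof.* By (A.4), $P-\mathbb EP$ is a sum of boundedly many Wick forms, indexed by $U\ne\emptyset$ and $\pi$. By Lemma A.1 it suffices to bound their kernels.

If $\pi$ is empty, (A.5) shows that the squared norm is at most
$$\sum_{\mathbf i,\mathbf j}a(\mathbf i)^2a'(\mathbf j)^2\varphi(i_\mu-j_{\mu'})^2\le C|\varphi|_2^2\rho^2.$$

Otherwise both rows meet a block of $\pi$. Let $U_1,U_2$ be the parts of $U$ in the two rows, where without loss of generality $U_1\ne\emptyset$. Bound $\varphi$ by $|\varphi|_2$ and fix the offsets. Apart from this factor and the cumulant bounds, the kernel is the matrix product
$$\sum_{x=(x_B)}F_1(i_{U_1},x)F_2(j_{U_2},x).$$
Since every block meets both rows, $F_1$ is a submatrix of a flattening of $a$, and $|F_2|_F\le|a'|_2$. The product thus has Frobenius norm at most $C\rho$. Summing over the offsets with (A.1) completes the proof. ∎

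### A.2. A Gaussian approximation for Wick forms

In this subsection, $Z\sim N(0,\Sigma)$ is any Gaussian vector of dimension $d\le n^C$ with $\max_\alpha\Sigma_{\alpha\alpha}\ge c$. Anti-concentration without a lower bound on all variances has been studied by Giessing (2023) and Vijaykumar (2026). We prove the simple version needed here.

**Lemma A.3.** *For $\delta\ge1/n$ and all $y$, $\mathbb P(y\le|Z|_\infty\le y+\delta)\le C\delta\log^2n$.*

*Proof.* We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). It states that a centered Gaussian vector $Y\in\mathbb R^d$, $d\ge2$, with all variances at least $\sigma^2$ satisfies
$$\mathbb P(Y\le x+\delta)-\mathbb P(Y\le x)\le C\delta\sqrt{\log d}/\sigma\qquad\text{for all }x\in\mathbb R^d.$$

We may assume $\delta\le1$. Let $Z_1$ have the largest variance. Write $Z=vZ_1+Z'$ with $Z'$ independent of $Z_1$, so that $|v|_\infty\le1$. The event in question forces $|Z_1|\le y+\delta$, and $\mathbb P(y-\delta\le|Z_1|\le y+\delta)\le C\delta$.

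Now condition on $Z_1=z$ with $|z|<y-\delta$, and put $\sigma=(y-|z|)/(C_1\sqrt{\log n})$ with $C_1$ large. Except with probability $1/n$, all coordinates with $\operatorname{Var}Z'_\alpha\le\sigma^2$ satisfy $|Z_\alpha|<y$. Apply Nazarov's inequality to the remaining $\pm Z'_\alpha$. The conditional probability is then at most $1/n+C\delta\log n/(y-|z|)$. As $Z_1$ has a bounded density, integration over $z$ costs a factor $C\log(e/\delta)$. ∎

It follows that, for $\delta\ge1/n$,
$$\mathbb P(|Y-Y'|_\infty>\delta)\le1/n\quad\Longrightarrow\quad\mathrm d(Y',Z)\le\mathrm d(Y,Z)+C\delta\log^2n.\tag{A.6}$$

**Proposition A.4.**

*(i) If $W\sim N(0,\Sigma')$, then $\mathrm d(W,Z)\le C(|\Sigma'-\Sigma|_\infty^{1/2}+1/n)\log^3n$.*

*(ii) Let $\operatorname{Cov}W=\Sigma$. Suppose each $W_\alpha$ is a sum of boundedly many Wick forms of bounded order in a regular family of functions of $(\eta_j)$. If the dominating kernels satisfy $|a|_2\le C$ and $\rho(a)\le\rho$, where $1/n\le\rho\le1$, then $\mathrm d(W,Z)\le C_\gamma n^\gamma\sqrt\rho$.*

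The proof uses a covariance identity in the style of Chatterjee (2008) and the symmetry argument of Fang and Koike (2021). The smoothing and localization go back to Chernozhukov, Chetverikov and Kato (2013, 2017). Part (i) is a variant of the comparison inequality of Chernozhukov et al. (2022).

*Proof.* We first prove (ii). Append the negatives of all coordinates, so that $|\cdot|_\infty$ becomes a maximum.

*Step 1: resampling.* For $J\subset\mathbb Z$, a superscript $J$ means that $\eta_j$ is replaced by $\eta'_j$ for all $j\in J$. Define
$$\Delta_j=W-W^{\{j\}},\qquad \tilde\Delta_j=W^{(j,\infty)}-W^{[j,\infty)},$$
$$\Theta=\frac12\sum_j\tilde\Delta_j\Delta_j^\top,\qquad \Xi=\max_\alpha\sum_j(\Delta_{j\alpha}^4+\tilde\Delta_{j\alpha}^4).$$

Let $\omega(x)=(1+|x|)^{-2}$. For each $\xi$ located at $i$, add to the family all variables $\xi^J$ and $(\xi^J-\xi^{J\cup\{j\}})/\omega(i-j)$, located at $i$. The enlarged family is regular. Indeed, the approximations of $\xi^J$ and $\xi^{J\cup\{j\}}$ of range $m$ coincide for $m<|i-j|$. Hence their difference has norm $O((1+|i-j|)^{-D})$ and approximation error $O((1+\max(m,|i-j|))^{-D})$.

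By multilinearity and telescoping, $W_\alpha^J-W_\alpha^{J\cup\{j\}}$ is a sum of boundedly many Wick forms dominated by kernels $a(\mathbf i)\omega(i_\mu-j)$. By (A.5), the squared norms of these kernels are $O(\rho^2)$, and their sum over $j$ is $O(1)$. Lemma A.1 therefore bounds every $L^q$-norm of $\sum_j(\Delta_{j\alpha}^4+\tilde\Delta_{j\alpha}^4)$ by $C_q\rho^2$. Lemma A.2 with $\varphi=\omega*\omega$ gives $\|\Theta_{\alpha\alpha'}-\mathbb E\Theta_{\alpha\alpha'}\|_q\le C_q\rho$. Thus, w.o.p.,
$$|\Theta-\mathbb E\Theta|_\infty\le n^\gamma\rho,\qquad\Xi\le n^{2\gamma}\rho^2.\tag{A.7}$$

*Step 2: integration by parts.* We have $\sum_j\tilde\Delta_j=W-W^{\mathbb Z}$ in $L^2$, and $W^{\mathbb Z}$ is centered and independent of $W$. Exchanging $\eta_j$ and $\eta_j'$ swaps $W$ and $W^{\{j\}}$ and changes the signs of $\Delta_j$ and $\tilde\Delta_j$. Hence, for smooth $\phi$ with bounded derivatives,
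$$\mathbb E[W_\alpha\phi(W)]=\frac12\sum_j\mathbb E\big[\tilde\Delta_{j\alpha}\{\phi(W)-\phi(W^{\{j\}})\}\big].$$
The trapezoidal rule gives
$$\phi(W)-\phi(W^{\{j\}})=\tfrac12\{\nabla\phi(W)+\nabla\phi(W^{\{j\}})\}\cdot\Delta_j+\mathrm{Rem}_j,$$
where $|\mathrm{Rem}_j|$ is at most the supremum of $|\nabla^3\phi[\Delta_j,\Delta_j,\Delta_j]|$ on the segment. By the same exchange, the two gradient terms contribute equally. Therefore
$$\mathbb E[W_\alpha\phi(W)]=\mathbb E\sum_{\alpha'}\Theta_{\alpha\alpha'}\partial_{\alpha'}\phi(W)+\frac12\sum_j\mathbb E[\tilde\Delta_{j\alpha}\mathrm{Rem}_j].\tag{A.8}$$
Taking $\phi$ linear shows that $\mathbb E\Theta=\Sigma$.

*Step 3: smoothing.* Let $\delta=n^\gamma\sqrt\rho$, $\lambda=\log(ed)/\delta$ and $F(x)=\lambda^{-1}\log\sum_\alpha e^{\lambda x_\alpha}$. Let $g$ decrease smoothly from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$, and put $f(x)=g((F(x)-y)/\delta)$. Since $0\le F(x)-\max x\le\delta$,
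$$\mathbf 1(\max x\le y-\delta)\le f(x)\le\mathbf 1(\max x\le y+\delta).$$

A derivative of $f$ of order $k\le4$ is a sum over the partitions of its $k$ indices. Each term requires equal indices within blocks, has a coefficient $O(\lambda^k)$, and has one factor $\partial_\alpha F$ per block. The weights $\partial_\alpha F$ sum to one and change by at most a factor $e^2$ under shifts of size $1/\lambda$. Hence there are $U_{\alpha_1\dots\alpha_k}(x)\ge0$, with sum over all indices at most $C\lambda^k$, such that
$$\sup_{|z|_\infty\le1/\lambda}|\partial_{\alpha_1\dots\alpha_k}f(x+z)|\le U_{\alpha_1\dots\alpha_k}(x)\,\mathbf 1(|\max x-y|\le2\delta).\tag{A.9}$$

*Step 4: interpolation.* Take $Z$ independent of everything else. Put $W_\theta=\sqrt\theta\,W+\sqrt{1-\theta}\,Z$ and $\bar{\mathrm d}=\sup_{\theta\in[0,1]}\mathrm d(W_\theta,Z)$.

On the event (A.7) we have $\lambda^2|\Theta-\Sigma|_\infty+\lambda^4\Xi\le Cn^{-\gamma}\log^2n$. In particular, $|\Delta_j|_\infty\le1/\lambda$ for all $j$. Apply (A.8) to $\phi(x)=\partial_\alpha f(\sqrt\theta x+\sqrt{1-\theta}Z)$, and Gaussian integration by parts to $Z$. With (A.9) and Hölder's inequality for the sum over $j$, we obtain
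$$\Big|\frac{d}{d\theta}\mathbb Ef(W_\theta)\Big|\le Cn^{-\gamma}\log^2n\;\mathbb P(|\max W_\theta-y|\le2\delta)+O(n^{-D}).$$
The last term covers the complement of (A.7), by the Cauchy–Schwarz inequality and the moment bounds of Step 1.

By Lemma A.3, the probability on the right is at most $2\bar{\mathrm d}+C\delta\log^2n$. Integrating in $\theta$ and removing the smoothing gives $\bar{\mathrm d}\le\bar{\mathrm d}/2+C\delta\log^2n$. This proves (ii).

For (i), repeat Steps 3 and 4 with $\Theta=\Sigma'$, no remainder, and $\delta=C_2(|\Sigma'-\Sigma|_\infty^{1/2}+1/n)\log n$. Choose $C_2$ so large that the factor $C\lambda^2|\Sigma'-\Sigma|_\infty$ in front of the probability is at most $1/4$. ∎

## B. Proof of Theorem 3.1

We may assume $r_n\le1$. Then $e_n\le T^{-1/2}$, and so $\sqrt{e_n}\le r_n$.

### B.1. Reduction to a Wick form

Fix $\alpha=(t,u)$ and suppress $u$. Let $\mathcal R$ be the set of all
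$$\mathbf i=(i,\,i-h,\,i-k,\,i-h-k)\in\{1,\dots,n\}^4$$
with $|i-nt|\le T$, $M<h\le2\ell$ and $1\le k\le s$. It has at most $6\nu^2$ elements. The number of elements with prescribed coordinates is bounded as follows.

| Prescribed coordinates | any one | $(i_1,i_2)$ | any other pair | any three |
|---|---|---|---|---|
| Bound | $2\ell s$ | $s$ | $3\ell$ | $1$ |

Moreover, each difference $i_\mu-i_{\mu'}$, $\mu\ne\mu'$, takes a given value for at most $2s$ pairs $(h,k)$.

Call a kernel *admissible* if $|a|\le C\nu^{-1}\mathbf 1_{\mathcal R}$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. The table therefore gives
$$|a|_2\le C,\qquad\rho(a)\le C\nu^{-1}\sqrt{\ell s}=CT^{-1/2}.\tag{B.1}$$

Put $\hat S(a)=\sum_{\mathbf i}a(\mathbf i)\langle\hat\epsilon_{i_1},\hat\epsilon_{i_2}\rangle\langle\hat\epsilon_{i_3},\hat\epsilon_{i_4}\rangle$, and define $S(a)$ in the same way from the errors. Then $\hat S_\alpha=\hat S(a_t)$ for the admissible kernel
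$$a_t=2\nu^{-1}w_iw_{i-h}\mathbf 1(h\le s)\mathbf 1_{\mathcal R}.$$
With superscripts now denoting components, define
$$W(a)=\sum_{\mathbf i}a(\mathbf i)\sum_{v,v'=1}^p\Big\{{:}\epsilon^v_{i_1}\epsilon^v_{i_2}\epsilon^{v'}_{i_3}\epsilon^{v'}_{i_4}{:}+\mathbf 1(i_2=i_3)\,\Gamma_0^{vv'}(i_2/n,u)\,{:}\epsilon^v_{i_1}\epsilon^{v'}_{i_4}{:}\Big\}.$$
The quadratic part is dominated by $a^\circ(i,i')=C\nu^{-1}\mathbf 1(|i-nt|\le T,\ 0<i-i'\le4\ell)$, and
$$|a^\circ|_2\le Cs^{-1/2},\qquad\rho(a^\circ)\le C\ell/\nu\le CT^{-1/2}.\tag{B.2}$$

**Lemma B.1.** *Under $H_0$, uniformly over $\alpha$ and admissible $a$,*
$$\|\hat S(a)-W(a)\|_q+\|S(a)-W(a)\|_q\le C_qr_n\log^2n.$$

*Proof.* We treat $\hat S(a)$. The argument for $S(a)$ is the same, with $A=0$ and no bias. Fix the components $v,v'$ and put $\bar e=e_n\log n$.

*Step 1: cumulants of the residuals.* We have $\hat\epsilon=(I-A)\epsilon+\mathbb E\hat\epsilon$, and the means are bounded by $\sqrt{e_n}$. For $V\subset\{1,\dots,4\}$ with $|V|\ge2$, the difference $\operatorname{Cum}(\hat\epsilon_{i_V})-\operatorname{Cum}(\epsilon_{i_V})$ is a sum of terms
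$$\sum_{j_V}\prod_{\mu\in V}A^{(\mu)}_{i_\mu j_\mu}\operatorname{Cum}(\epsilon_{j_V}),$$
where $A^{(\mu)}\in\{I,-A\}$ and not all of them equal $I$.

Bound one entry of $A$ by $Ce_n$. If $|V|=4$, bound one further matrix entry by $C$. Sum the cumulant over the corresponding indices $j_\mu$, using (A.2). The one or two remaining matrix entries have summable majorants that depend only on $i_\mu-j_\mu$. Hence, for some $\varphi\ge0$ with $\sum_x\varphi(x)\le C$,
$$|\operatorname{Cum}(\hat\epsilon_{i_V})-\operatorname{Cum}(\epsilon_{i_V})|\le\begin{cases}Ce_n,&|V|=2,\\ e_n\sum_{\mu\ne\mu'}\varphi(i_\mu-i_{\mu'}),&|V|=3,4.\end{cases}\tag{B.3}$$

Under $H_0$, (2.1) and (A.2) give
$$|\mathbb E\epsilon_i\epsilon_j^\top|_F\le C\min(|i-j|/n,\ \chi_1^{|i-j|}),\qquad i\ne j.\tag{B.4}$$
Consequently,
$$\operatorname{Cov}(\hat\epsilon_i,\hat\epsilon_j)=\mathbf 1(i=j)\Gamma_0(i/n,u)+O(\bar e).\tag{B.5}$$
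Any three coordinates of $\mathbf i\in\mathcal R$ have diameter at least $\max(h,k)$. So (A.2) and (B.3) give
$$\sum_{h,k}\max_i|\operatorname{Cum}(\hat\epsilon_{i_V})|\le C(\chi_1^M+se_n),\qquad|V|=3,4.\tag{B.6}$$

*Step 2: expansion.* By (A.3), $\hat S(a)$ is the sum over $U\subset\{1,\dots,4\}$ of the terms $\sum_{i_U}a_U(i_U)\,{:}\hat\epsilon_{i_U}{:}$, where $V=U^c$ and
$$a_U(i_U)=\sum_{i_V}a(\mathbf i)\,\mathbb E\prod_{\mu\in V}\hat\epsilon_{i_\mu}.$$
Wick products are multilinear and ignore the means, and the matrix $|A|=(|A_{ij}|)$ has bounded operator norm. By Lemma A.1, the term with index $U$ thus has $L^q$-norm at most $C_q|a_U|_2$.

*Case $|U|=4$.* We obtain the quartic part of $W(a)$, plus terms in which $A$ acts on at least one coordinate $\mu$. Since three coordinates determine the fourth, their kernels have squared norm at most
$$C\sum_{\mathbf i}a(\mathbf i)^2\sum_jA_{i_\mu j}^2\le Ce_n.$$

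*Case $|U|=3$.* For the same reason, $|a_U|_2\le C\sqrt{e_n}$.

*Case $|U|=2$.* By the Cauchy–Schwarz inequality and the table, the $O(\bar e)$ term in (B.5) and the product of the means contribute $O(\sqrt s\,\bar e)$ to $|a_U|_2$. Only $i_2$ and $i_3$ can coincide. The diagonal term in (B.5) therefore gives the quadratic part of $W(a)$, plus terms in which $A$ acts on a coordinate of $a^\circ$. These involve $O(T)$ rows of $A$, which have Frobenius norm $O(\sqrt{Te_n})$. Their kernels thus have norm at most $C\sqrt{Te_n}\,\rho(a^\circ)\le C\sqrt{e_n}$.

*Case $|U|=1$.* Expand the moment in cumulants and use (B.5) and (B.6). The triangle inequality over $(h,k)$ gives
$$\begin{aligned}|a_U|_2&\le C\frac{\sqrt T}\nu\big(\ell s\,\bar e^{3/2}+\ell\,\bar e^{1/2}+se_n+\chi_1^M\big)\\&\le C\big(\sqrt{\ell s}\,\bar e^{3/2}+\bar e^{1/2}+\sqrt s\,e_n+T\nu^{-1}\chi_1^M\big).\end{aligned}$$
Here $\ell se_n^3\le(\sqrt s\,e_n)(\nu e_n^2)\le r_n^2$.

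*Case $U=\emptyset$.* In the same way, and because $Ts/\nu=\sqrt{\max(s,T)}$,
$$\begin{aligned}|a_\emptyset|&\le C\frac T\nu\big(\ell s\,\bar e^2+\ell\,\bar e+se_n+\chi_1^M\big)\\&\le C\big(\nu\bar e^2+\sqrt{\max(s,T)}\,\bar e+T\nu^{-1}\chi_1^M\big).\end{aligned}$$

All these remainders are $O(r_n\log^2n)$. ∎

### B.2. The covariance structure

Put $W_\alpha=W(a_t)$ and $W=(W_\alpha)_{\alpha\in\mathcal A}$. Let $W_{\alpha,i}$ be the part of $W_\alpha$ with $i_1=i$. Write $a_{ihk}=a_t(\mathbf i)$ and $\Gamma_{(\mu)}=\Gamma_0(i_\mu/n,u)$, and define
$$v_n(t,u)=\sum_{i,h,k}\Big\{a_{ihk}^2\operatorname{tr}(\Gamma_{(1)}\Gamma_{(2)})\operatorname{tr}(\Gamma_{(3)}\Gamma_{(4)})+a_{ihk}a_{ikh}\operatorname{tr}(\Gamma_{(1)}\Gamma_{(2)}\Gamma_{(4)}\Gamma_{(3)})\Big\}.\tag{B.7}$$

**Lemma B.2.** *Under $H_0$ the following statements hold uniformly in all indices.*

*(i) $|\operatorname{Cov}(W_{\alpha,i},W_{\alpha',j})|\le C_DT^{-1}(1+|i-j|)^{-D}$.*

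*(ii) $\operatorname{Var}W_\alpha=v_n(\alpha)+o(1)$, and $v_n(t,u)\ge c$ for $t\ge1/2$.*

Thus the correlation between the summands has short range, although their dependence has range of order $s$.

*Proof.* (i) Let $i\ge j$. The kernels of $W_{\alpha,i}$ and $W_{\alpha',j}$ have norm $O(T^{-1/2})$, and all locations in $W_{\alpha',j}$ are at most $j$. In every partition, the block containing the location $i_1=i$ meets the second row, so its diameter is at least $i-j$. The claim follows from Lemma A.1 and (A.1).

(ii) The quadratic part is negligible by (B.2). We apply Lemma A.1 to the variance of the quartic part.

A block with three or more elements contains two elements of one row. For fixed offsets, this restricts the kernel of that row to a set on which some $i_\mu-i_{\mu'}$ is constant. The restricted kernel has norm $O(\sqrt{Ts}/\nu)=O(\ell^{-1/2})$, so these partitions contribute $o(1)$. Pairings with a nonzero offset contribute $o(1)$ by (B.4).

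In the remaining pairings, one location vector is a permutation of the other. Since $i_1>i_2,i_3>i_4$, the permutation is the identity or the transposition $(2\,3)$. These give the two terms of (B.7).

Now let $t\ge1/2$. In the second term of (B.7) we have $h,k\le2T$. Hence the constraint $i_4\ge1$ is void, and the trace equals $\operatorname{tr}\Gamma_0^4(t,u)+O(\tau)$. Also $\sum|a_{ihk}a_{ikh}|\le C$ and
$$\sum_{i,h,k} a_{ihk}a_{ikh}=\frac4{\nu^2}\sum_iw_i^2\Big(\sum_{h=M+1}^sw_{i-h}\Big)^2\ge0.$$
So the second term is at least $-C\tau$.

In the first term all traces are at least $c$. Because $|K|\ge c$ on an interval and $M=o(\ell)$, at least $cT\ell$ pairs $(i,h)$ have $|w_iw_{i-h}|\ge c$. For each of them every $k\le\min(s,n/4)$ is allowed. The first term is therefore at least $c$. ∎

### B.3. Completion of the proof

Let $\Sigma=\operatorname{Cov}W$ and $Z^W\sim N(0,\Sigma)$. By (B.1), (B.2) and Lemma B.2(ii), Proposition A.4(ii) applies and gives $\mathrm d(W,Z^W)\le C_\gamma n^\gamma T^{-1/4}$.

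By Lemma B.1, $|\hat S-W|_\infty\le n^\gamma r_n$ w.o.p. Realize $(Z,Z^W)$ as a centered Gaussian vector with the covariance of $(S,W)$. Lemma B.1 then also gives $|Z-Z^W|_\infty\le n^\gamma r_n$ w.o.p. Since $\gamma$ is arbitrary, (A.6) yields
$$\mathrm d(\hat S,Z^W)+\mathrm d(Z,Z^W)\le C_\gamma n^\gamma r_n.\tag{B.8}$$
This proves Theorem 3.1. ∎

## C. Proof of Theorem 3.2

Lemmas B.1 and B.2 give $\sigma_n^2=\max_\alpha v_n(\alpha)+o(1)\asymp1$. If $s=o(T)$, then $w_{i-h}=w_i+o(1)$ and $\Gamma_{(\mu)}=\Gamma_0(t,u)+o(1)$ in (B.7), while the constraint $i_4\ge1$ affects only $O(s)$ values of $i$. A Riemann sum gives (3.1).

*Step 1: independent cells.* Divide the range of $nt$ into consecutive cells of between $3T$ and $7T$ points. Their number is of order $1/\tau$.

Let $E$ consist of the entries of $\Sigma$ that belong to distinct, non-adjacent cells, with zeros elsewhere. By Lemma B.2(i) and $T\ge n^c$, its operator norm is at most $n^{-2}$. Put $Z'=Z^W+Z''$, where $Z''\sim N(0,n^{-2}I-E)$ is independent of $Z^W$. Two sets of cells with no common or adjacent members then carry independent parts of $Z'$.

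By (A.6) and (B.8), $\mathrm d(\hat S,Z')\to0$. It suffices to treat $|Z'|_\infty$, and we may replace $\sigma_n^2$ by $\max_\alpha\operatorname{Var}Z'_\alpha$. Let $Y_j$ be the maximum of $|Z'_\alpha|$ over cell $j$ and all grid points $u$. Define $x_n$ by $\mathbb P(\max_jY_j\le x_n)=e^{-1}$.

*Step 2: the maximum over one cell.* We claim that
$$\|W_{(t,u)}-W_{(t',u')}\|_2\le C(|t-t'|/\tau+|u-u'|^{c'})$$
for some $c'>0$. The increment in $t$ is bounded by Lemma A.1 and the Lipschitz continuity of $K$.

For the increment in $u$, telescope the Wick products. Each resulting term contains either a coefficient $\Gamma_0(\cdot,u)-\Gamma_0(\cdot,u')$ or a factor $\epsilon_i(u)-\epsilon_i(u')$. By Assumption 3.2 and interpolation, the coefficient and the $L^8$-norm of the factor are $O(|u-u'|^{c/16})$. In Lemma A.1, bound a cumulant containing such a factor by the geometric mean of this bound and (A.1). This proves the claim.

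Dudley's entropy bound now gives $\mathbb EY_j\le C$. Let $G$ be a group of at most $R$ cells, with maximum $Y_G$ and largest variance $\sigma_G^2$. The median of $Y_G$ is at most a constant $C_R$. Put $\psi_G(x)=\Phi^{-1}(\mathbb P(Y_G\le x))$, where $\Phi$ is the standard normal distribution function.

The Gaussian isoperimetric inequality (Borell, 1975) states that $\mathbb P(Y_G\le\operatorname{med}Y_G+x)\ge\Phi(x/\sigma_G)$ for $x\ge0$. Considering one coordinate gives $\mathbb P(Y_G\le x)\le\Phi(x/\sigma_G)$. Hence
$$(x-C_R)/\sigma_G\le\psi_G(x)\le x/\sigma_G,\qquad x\ge C_R.\tag{C.1}$$

*Step 3: the order of $x_n$.* A union bound and (C.1) give $x_n\le(1+o(1))\sigma_n\lambda_\tau$.

For the converse, let $(t^*,u^*)$ maximize $v_n$. Move $t^*$ on the grid by at most $\delta=1/\lambda_\tau$, to the right if $t^*<1/2$ and to the left otherwise. Shift all indices in (B.7) accordingly. The weights are unchanged and the traces change by $O(\delta)$. It remains to account for the constraint $i_4\ge1$.

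A right shift adds terms. Their total is nonnegative, because the terms $(i,h,k)$ and $(i,k,h)$ sum to
$$\mathbb E\big(a_{ihk}\langle g_1,g_2\rangle\langle g_3,g_4\rangle+a_{ikh}\langle g_1,g_3\rangle\langle g_2,g_4\rangle\big)^2$$
for independent $g_\mu\sim N(0,\Gamma_{(\mu)})$. A left shift removes terms only if $s\ge n/4$, and then it removes at most $CT\ell n\delta\le C\delta\nu^2$ of them.

In both cases $v_n(t,u^*)\ge v_n(t^*,u^*)-C\delta$. So $Z'$ has at least $c/(\tau\lambda_\tau)$ independent coordinates with variance $\sigma_n^2-o(1)$. It follows that $x_n=(1+o(1))\sigma_n\lambda_\tau$.

*Step 4: tail ratios.* Fix $y$ and $R$. Put $x_n'=x_n+\sigma_ny/\lambda_\tau$, $p_G=\mathbb P(Y_G>x_n)$ and $p_G'=\mathbb P(Y_G>x_n')$. We show that every collection of disjoint groups with $\sum_Gp_G\le2$ satisfies
$$\sum_Gp_G'=e^{-y}\sum_Gp_G+o(1).\tag{C.2}$$

By (C.1) and Step 3, both $p_G$ and $p_G'$ are at most $\tau^{(1+o(1))\sigma_n^2/\sigma_G^2}$. Thus they tend to zero uniformly, and the groups with $\sigma_G\le(1-\gamma)\sigma_n$ contribute $o(1)$ to both sums.

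For the other groups we use Ehrhard's (1983) inequality. It states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets, so $\psi_G$ is concave. By (C.1), its slopes beyond any $x>C_R$ lie between $1/\sigma_G$ and $x/\{\sigma_G(x-C_R)\}$. Hence, uniformly,
$$\psi_G(x_n)=(1+o(1))\frac{\sigma_n\lambda_\tau}{\sigma_G},\qquad\psi_G(x_n')-\psi_G(x_n)=(1+o(1))\frac{\sigma_ny}{\sigma_G\lambda_\tau}.$$
Mills' ratio gives $p_G'/p_G=\exp(-y\sigma_n^2/\sigma_G^2)+o(1)$. Letting $\gamma\to0$ proves (C.2).

*Step 5: conclusion.* The even cells are independent, so $e^{-1}\le\exp(-\sum_{j\text{ even}}p_j)$. The same holds for the odd cells, and hence $\sum_jp_j\le2$.

Some residue class of cells modulo $R$ therefore has $\sum p_j\le2/R$. By (C.2), it also has $\sum p_j'\le2e^{-y}/R+o(1)$. Deleting this class leaves independent groups of fewer than $R$ cells. With $P_n=\sum_Gp_G$ taken over these groups, (C.2) gives
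$$e^{-1}=e^{-P_n}+O(1/R)+o(1),$$
$$\mathbb P(|Z'|_\infty\le x_n')=\exp(-e^{-y}P_n)+O(1/R)+o(1).$$
Let first $n\to\infty$ and then $R\to\infty$. ∎

## D. Proofs of Theorems 3.3 and 3.4

Write $\hat S^*_\alpha=\sum_iG_{\alpha,i}\hat S_{\alpha,i}$, where the $G_{\alpha,i}$ are centered Gaussian and independent of the data. Their covariances $c_{\alpha\alpha'}(i,j)=\mathbb EG_{\alpha,i}G_{\alpha',j}$ satisfy
$$|c_{\alpha\alpha'}(i,j)|\le2\cdot\mathbf 1(|i-j|<2L).\tag{D.1}$$
If $|i-nt|\le T-2L$ and $|j-nt'|\le T-2L$, counting the common multipliers gives
$$|c_{\alpha\alpha'}(i,j)-1|\le C(|i-j|/L+L/T).\tag{D.2}$$

### D.1. Proof of Theorem 3.3

Again we may assume $r_n\le1$. Put $W^*_\alpha=\sum_iG_{\alpha,i}W_{\alpha,i}$. Given the multipliers, the kernel $G_{\alpha,i_1}a_t(\mathbf i)/\max_i|G_{\alpha,i}|$ is admissible. Lemma B.1 therefore gives $\|\hat S_\alpha^*-W_\alpha^*\|_q\le C_qr_n\log^3n$. By Markov's inequality, w.o.p.,
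$$\mathbb P(|\hat S^*-W^*|_\infty>n^\gamma r_n\mid X_1,\dots,X_n)\le1/n.\tag{D.3}$$

Given the data, $W^*$ is centered Gaussian with covariance
$$\Sigma^*_{\alpha\alpha'}=\sum_{i,j}c_{\alpha\alpha'}(i,j)W_{\alpha,i}W_{\alpha',j}.$$
Apply Lemma A.2 with $\mu=\mu'=1$ and $\varphi$ from (D.1). Together with (B.1) and (B.2), it yields
$$\|\Sigma^*_{\alpha\alpha'}-\mathbb E\Sigma^*_{\alpha\alpha'}\|_q\le C_q\sqrt{L/T}.$$
Only $O(L)$ indices in each window are excluded from (D.2). Hence Lemma B.2(i) gives $|\mathbb E\Sigma^*-\Sigma|_\infty\le C(1/L+L/T)$. Thus, w.o.p.,
$$|\Sigma^*-\Sigma|_\infty\le C\big(n^\gamma\sqrt{L/T}+1/L\big).$$
Now apply Proposition A.4(i) and (A.6) conditionally on the data. With (D.3) and (B.8), this proves the theorem. ∎

### D.2. Proof of Theorem 3.4

(i) The distribution function of $|Z|_\infty$ is continuous. By Theorem 3.3, with probability tending to one, $\hat q$ lies between its quantiles of orders $1-\alpha_0\pm o(1)$. Theorem 3.1 gives the claim.

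(ii) Here $\ell=s$ and $\nu=s\sqrt T$. Put $\Lambda_{\mu\mu'}=\mathbb E\epsilon_{i_\mu}\epsilon_{i_{\mu'}}^\top$ and
$$\mathcal M(a)=\sum_{\mathbf i}a(\mathbf i)\big\{\operatorname{tr}\Lambda_{12}\operatorname{tr}\Lambda_{34}+\operatorname{tr}(\Lambda_{13}\Lambda_{24}^\top)+\operatorname{tr}(\Lambda_{14}\Lambda_{23}^\top)\big\}.$$
We first show that, for admissible $a$,
$$\|\hat S(a)-\mathcal M(a)\|_q\le C_q\log^2n.\tag{D.4}$$

Repeat the proof of Lemma B.1, in which (B.3) and (B.6) do not use $H_0$. The diagonal term of (B.5) is now replaced by the covariance of the errors. This is $O(\chi_1^{|i_\mu-i_{\mu'}|})$, and its sum over $(h,k)$ is still $O(\ell)$. So the bounds for $|U|\le1$ are unchanged, except for the products of two such covariances, which form $\mathcal M(a)$.

For $|U|\ge3$ we have $|a_U|_2\le C$. For $|U|=2$, the Cauchy–Schwarz inequality gives $|a_U|_2^2\le Cs(\bar e^2+Ts/\nu^2)\le C\log^2n$. This proves (D.4).

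For each $i$, the absolute sums over $(h,k)$ of the three terms in braces are $O(s\chi_1^M)$, $O(s)$ and $O(1)$. Both $\Lambda_{13}$ and $\Lambda_{24}$ equal $\Gamma_k(t,u)^\top+O(\min(\tau,\chi_1^k))$. Since $M\to\infty$ and $s=o(T)$, it follows that
$$\mathcal M(a_t)=2\sqrt T\Big\{\int K^2\cdot\sum_{k=1}^s|\Gamma_k(t,u)|_F^2+o(1)\Big\}$$
uniformly on $\mathcal A$. By (D.4), $|\hat S|_\infty\ge c\sqrt T$ w.o.p.

Finally, apply (D.4) conditionally on the multipliers. Up to an error of order $\log^3n$ in every $L^q$, $\hat S_\alpha^*$ equals $\sum_{|i-nt|\le T}G_{\alpha,i}m_{\alpha,i}$ with deterministic $m_{\alpha,i}=O(T^{-1/2})$. By (D.1), this Gaussian variable has variance $O(L)$. Hence $\hat q\le n^\gamma\sqrt L=o(\sqrt T)$ w.o.p. for small $\gamma$, and the test rejects with probability tending to one. ∎
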